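# A SHORT CONVERGENCE PROOF FOR THE INTERMEDIATE NEWTON–KANTOROVICH METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Argyros–Khattri semilocal convergence theorem for an equation $F(x)+G(x)=0$ in Banach spaces, where $F'$ is Lipschitz and $G'$ is center-Lipschitz. Two misprints in the statement have to be corrected, and examples show why. One induction, which keeps consecutive terms of the majorizing sequence inside a triangle, replaces the four original lemmas on that sequence.

**MSC 2010.** 65J15, 65H10, 49M15.

**Key words.** Intermediate Newton method, Banach space, semilocal convergence, majorizing sequence, invariant region.

## 1. INTRODUCTION

Let $X,Y$ be Banach spaces, let $D\subseteq X$ be convex, and let $F,G\colon D\to Y$ be Fréchet-differentiable. We consider the equation

$$P(x):=F(x)+G(x)=0 \tag{1}$$

and the intermediate Newton–Kantorovich method (INKM)

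$$x_{n+1}=x_n-A(x_n)^{-1}P(x_n),\qquad A(x):=F'(x)+G'(x_0)\qquad(n\ge0,\ x_0\in D). \tag{2}$$

Only the derivative of $F$ is updated. The two extreme cases are Newton's method ($G=0$) and the modified Newton method ($F=0$).

The scheme was studied by Uko and Velásquez Ossa [12]; see also [7]. Argyros and Khattri [5, Theorem 2.7] gave a theorem on its convergence, with error bounds and a uniqueness ball, under any one of four sets of scalar hypotheses. Theirs is the only proof of that theorem known to us. It uses recurrent functions, a technique found also in [4]. One attaches a polynomial $f_m$ to each step, relates $f_{m+1}$ to $f_m$, and argues separately according to whether these polynomials decrease, increase or remain constant in $m$ at a chosen point. General majorizing sequences are treated in [3], and a simplified proof of the classical Kantorovich theorem appears in [6].

Our simplification rests on one observation. The condition that a step of the majorizing sequence $\{t_n\}$ shrink by a factor $q$ is a *linear* inequality in $(t_n,t_{n+1})$. Under two inequalities on the initial data it follows from

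$$t_{n+1}\le\eta+qt_n,$$

and it returns the same bound with $n+1$ in place of $n$. No family of polynomials is needed, and the induction has no cases. We also dispense with the nested balls of [5], and obtain uniqueness from one estimate that does not involve the iterates.

The other ingredients are known. The passage from $\{t_n\}$ to $\{x_n\}$ is the classical majorant argument [10, 11], with the residual estimate of [5]. The uniqueness argument is also standard. Convergence conditions with a free ratio occur in work of Argyros [1]; see also [2]. The quantity $t_{n+1}-qt_n$ plays the part of a first integral in the sense of [11, Section 12.5], except that it is monotone rather than constant. Dubin [9] uses a related idea for Newton's method, enlarging the recursion until it has a first integral.

**The statement proved.** As printed, [5, Theorem 2.7] is false because of two misprints (see Example 3.2). The calculations in [5] show what was intended.

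- In the recursion [5, (11)], the term $M(t_{n+1}-t_n)^2$ should be $M(t_{n+1}-t_n)$, as in [5, (70)].
- In the uniqueness condition [5, (63)], the term $M+L_0$ should be $(M+L_0)T$, as in [5, (73)].

The hypotheses of [5] also admit the degenerate case $M_0=L_0=0$, $M\eta=2$. There $t_n=n\eta$, so the limit $t^\star$ used in the statement does not exist. In every other case we prove all the conclusions of the corrected theorem, under weaker hypotheses.

Section 2 contains the proof, and Section 3 gives two examples.

## 2. SEMILOCAL CONVERGENCE ANALYSIS

Throughout, $\eta>0$ and $M,M_0,L_0\ge0$. We begin with the majorizing sequence.

**Lemma 2.1.** *Suppose that $q\in(0,1)$ satisfies*

$$(M+L_0+2qM_0)\,\eta\le 2q, \tag{3}$$

$$(L_0+qM_0)\,\eta\le q(1-q), \tag{4}$$

*and put $t^{\star\star}=\eta/(1-q)$. Then the sequence*

$$t_0=0,\quad t_1=\eta,\quad t_{n+2}=t_{n+1}+\frac{M(t_{n+1}-t_n)+L_0(t_{n+1}+t_n)}{2(1-M_0t_{n+1})}\,(t_{n+1}-t_n) \tag{5}$$

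*is well defined and nondecreasing, and it has a limit $t^\star\le t^{\star\star}$. For all $n\ge0$ we have $M_0t_n<1$ and*

$$t_{n+2}-t_{n+1}\le q\,(t_{n+1}-t_n),\qquad t^\star-t_n\le q^n t^{\star\star}. \tag{6}$$

*Proof.* We claim that each pair $(u,v)=(t_n,t_{n+1})$ satisfies

$$0\le u\le v\le\eta+qu<t^{\star\star}. \tag{7}$$

This is true of $(0,\eta)$. Suppose that it is true of $(u,v)$. By (4) we have $M_0t^{\star\star}\le1$, so $M_0v<1$. By (3), (4) and (7),

$$\begin{aligned}
M(v-u)+L_0(v+u)+2qM_0v&=(M+L_0+2qM_0)(v-u)+2(L_0+qM_0)u\\
&\le\frac{2q}{\eta}\big[(v-u)+(1-q)u\big]=\frac{2q}{\eta}(v-qu)\le2q.
\end{aligned} \tag{8}$$

Thus the fraction in (5) lies in $[0,q]$, and $w=t_{n+2}$ satisfies

$$v\le w\le v+q(v-u)\le\eta+qv<\eta+qt^{\star\star}=t^{\star\star}.$$

This proves (7) for $(v,w)$, together with the first inequality in (6). The second follows by summing $t_{k+1}-t_k\le q^k\eta$ over $k\ge n$. □

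**Remark 2.2.** The closure of the region (7) is the triangle with vertices $(0,0)$, $(0,\eta)$ and $(t^{\star\star},t^{\star\star})$. Conditions (3) and (4) say exactly that the left side of (8) is at most $2q$ at the last two vertices. For $L_0=0$, $M_0=M$ and $q=1/2$, each becomes Kantorovich's condition $M\eta\le1/2$.

We next check that (3) and (4) cover the hypotheses of [5]. Put

$$\delta_0=\frac{(M+L_0)\eta}{1-M_0\eta},\qquad \phi=\frac12\Big[M_0+2L_0+\sqrt{(M_0+2L_0)^2-M_0^2}\Big],$$

$$\begin{aligned}
f_1(s)&=2M_0\eta s^2+\big((M+L_0+2M_0)\eta-2\big)s+2L_0\eta,\\
g(s)&=2M_0s^2+(M+L_0)s+L_0-M,\\
p(s)&=s^2-(1-M_0\eta)s+L_0\eta,
\end{aligned}$$

and let $\alpha$ be the largest real root of $g$, when there is one. The hypotheses of Lemmas 2.1, 2.3, 2.4 and 2.5 of [5] all entail $M>0$. With $q$ standing for the ratio called $\delta/2$, $\alpha$ or $\gamma/2$ there, they are, respectively:

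- **(H1)** $L_0<M$, $\ q\in(0,1)$, $\ f_1(q)=0$, and $\delta_0\le2q\le2\alpha$.
- **(H2)** $L_0<M$, $\ q=\alpha$, and $\eta\max\{Mq+(L_0+2qM_0)(1+q)+L_0,\ M+L_0+2qM_0\}\le2q$.
- **(H3)** $M_0>0$, $\ L_0\ge M$, $\ \phi\eta\le1/2$, $\ p(q)\le0$, and $\delta_0\le2q$.
- **(H4)** $q=\alpha$, $\ \phi\eta\le1/2$, $\ p(q)\le0$, and $\delta_0\le2q$.

The leading coefficient of $f_1$ is $2M_0$ in [5, (7)] and $2M_0\eta$ in [5, (20)]. The following proof applies to either reading.

**Lemma 2.3.** *Let $M>0$, assume one of (H1)–(H4), and exclude the case $M_0=L_0=0$, $M\eta=2$. Then (3) and (4) hold for some ratio in $(0,1)$. If $M_0+L_0>0$, the given $q$ is such a ratio.*

*Proof.* Under (H2), condition (3) is part of the hypothesis, and $q>0$ because $g(0)<0$. In the other cases $M_0\eta\le1$. Indeed, under (H1) the linear coefficient of $f_1$ cannot be positive, and under (H3) or (H4) we have $M_0\eta\le2\phi\eta\le1$. Since $\delta_0$ is defined, $M_0\eta<1$. Hence $0<\delta_0\le2q$, which gives $q>0$ and (3).

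Under (H3) or (H4), condition (4) is the inequality $p(q)\le0$. Under (H1) or (H2) we have $g(q)\le g(\alpha)=0$, as $g$ increases on $[0,\infty)$. This can be written

$$2(L_0+qM_0)\le(1-q)(M+L_0+2qM_0).$$

So $1-q\ge0$, and (4) follows from (3).

Finally, (4) forces $q<1$ unless $M_0=L_0=0$ and $q=1$. In that event (3) and our exclusion give $M\eta<2$, and the ratio $M\eta/2$ satisfies both conditions. □

We now prove the convergence theorem. The closed ball with center $x_0$ and radius $r$ is denoted by $\overline U(x_0,r)$.

**Theorem 2.4.** *Let $F,G\colon D\to Y$ be Fréchet-differentiable, let $x_0\in D$, and let $A(x_0)$ have a bounded inverse. Suppose that, for all $x,y\in D$,*

$$\|A(x_0)^{-1}P(x_0)\|\le\eta, \tag{9}$$

$$\|A(x_0)^{-1}(F'(x)-F'(y))\|\le M\|x-y\|, \tag{10}$$

$$\|A(x_0)^{-1}(F'(x)-F'(x_0))\|\le M_0\|x-x_0\|, \tag{11}$$

$$\|A(x_0)^{-1}(G'(x)-G'(x_0))\|\le L_0\|x-x_0\|. \tag{12}$$

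*Suppose also that (3) and (4) hold for some $q\in(0,1)$, as they do under the hypotheses of Lemma 2.3, and that $\overline U(x_0,t^\star)\subseteq D$.*

*Then the iterates (2) are well defined, lie in $\overline U(x_0,t^\star)$, and converge to a solution $x^\star\in\overline U(x_0,t^\star)$ of (1). For all $n\ge0$,*

$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad \|x_n-x^\star\|\le t^\star-t_n. \tag{13}$$

*If $T\ge t^\star$, $\overline U(x_0,T)\subseteq D$ and*

$$\big(\min\{M,M_0\}+L_0\big)(t^\star+T)<2, \tag{14}$$

*then $x^\star$ is the only solution in $\overline U(x_0,T)$. Condition (14) holds, in particular, under the corrected condition [5, (63)], namely*

$$(M+L_0)T+L_0t^\star<2(1-M_0t^\star). \tag{15}$$

*Proof.* Composing $F$ and $G$ with $A(x_0)^{-1}$ changes neither the iterates nor the solutions. We may therefore assume that $Y=X$ and $A(x_0)=P'(x_0)=I$.

We use the mean value inequality [8, (8.5.1)]: if $h\colon[0,1]\to X$ and $\psi\colon[0,1]\to\mathbb R$ are differentiable and $\|h'\|\le\psi'$, then $\|h(1)-h(0)\|\le\psi(1)-\psi(0)$. Apply it to $h(s)=P(x+s(y-x))-sB(y-x)$, where $x,y\in D$ and $B$ is a bounded linear operator. It shows that if $\|P'(x+s(y-x))-B\|\le a+bs$ on $[0,1]$, then

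$$\|P(y)-P(x)-B(y-x)\|\le\big(a+\tfrac b2\big)\|y-x\|. \tag{16}$$

*Majorization.* Suppose that $x_0,\dots,x_{n+1}$ are defined and that $\|x_{k+1}-x_k\|\le t_{k+1}-t_k$ for $k\le n$. For $n=0$ this is (9). Write $u=t_n$ and $v=t_{n+1}$. Summation gives $\|x_n-x_0\|\le u$ and $\|x_{n+1}-x_0\|\le v$, so both points lie in $\overline U(x_0,t^\star)$. At $z=x_n+s(x_{n+1}-x_n)$, $0\le s\le1$, conditions (10) and (12) give

$$\|P'(z)-A(x_n)\|\le Ms(v-u)+L_0\big(u+s(v-u)\big).$$

Since $P(x_n)+A(x_n)(x_{n+1}-x_n)=0$, inequality (16) with $B=A(x_n)$ yields

$$\|P(x_{n+1})\|\le\tfrac12\big[M(v-u)+L_0(v+u)\big](v-u). \tag{17}$$

By (11) and Lemma 2.1, $\|A(x_{n+1})-I\|\le M_0v<1$. The Neumann series then gives an inverse of $A(x_{n+1})$ with norm at most $(1-M_0v)^{-1}$. Hence $x_{n+2}$ is defined, and by (17) and (5),

$$\|x_{n+2}-x_{n+1}\|\le\frac{\|P(x_{n+1})\|}{1-M_0v}\le t_{n+2}-t_{n+1}.$$

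*Convergence.* We now have $\|x_m-x_n\|\le t_m-t_n$ for all $m\ge n$. So $\{x_n\}$ converges to some $x^\star\in\overline U(x_0,t^\star)$, and (13) holds. The right side of (17) tends to $0$ and $P$ is continuous, so $P(x^\star)=0$.

*Uniqueness.* Put $K=\min\{M,M_0\}+L_0$, and let $y\in\overline U(x_0,T)$ solve (1). At $z=x^\star+s(y-x^\star)$, $0\le s\le1$, conditions (10)–(12) give

$$\|P'(z)-I\|\le K\|z-x_0\|\le K\big(t^\star+s(T-t^\star)\big).$$

By (16) with $B=I$,

$$\|y-x^\star\|\le\tfrac12K(t^\star+T)\,\|y-x^\star\|,$$

so (14) forces $y=x^\star$. Lastly, (15) implies (14), because $K(t^\star+T)\le(M+L_0)T+(L_0+2M_0)t^\star$. □

## 3. NUMERICAL EXAMPLES

In both examples $X=Y=D=\mathbb R$, $x_0=0$, and

$$F(x)=x-\eta-\tfrac12x^2,\qquad G(x)=-\tfrac12L_0x^2.$$

Then $A(x)=1-x$, and (9)–(12) hold with $M=M_0=1$.

**Example 3.1.** Conditions (3) and (4) can hold when (H1)–(H4) all fail. Take $L_0=9/10$ and $\eta=1/6$. For $q=1/2$ the two conditions read $29/60\le1$ and $7/30\le1/4$. By Theorem 2.4, (INKM) converges to a solution in $[-1/3,1/3]$, which is $x^\star\approx0.2076$.

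Here (H3) fails because $L_0<M$. Each of (H1), (H2) and (H4) would imply $\delta_0\le2\alpha$, whereas $\delta_0=19/50$ and $\alpha=1/20$.

**Example 3.2.** Neither misprint listed in Section 1 can be left as it stands. Take $L_0=0$ and $\eta=9/50$. Then $\alpha=1/2$, and (H2) reduces to $2\eta\le1$, which is true. The solutions of (1) are $1/5$ and $9/5$.

We have $x_1=\eta$ and $x_2-x_1=\eta^2/(2(1-\eta))$. The recursion printed in [5, (11)] gives the smaller number $t_2-t_1=\eta^3/(2(1-\eta))$. With that recursion the first estimate in (13) fails.

The condition printed in [5, (63)] reads $1/(2(1-t^\star))<1$. It holds, since $t^\star\le2\eta<1/2$, and it places no restriction on $T$. Yet $\overline U(0,2)$ contains both solutions.
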